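# Learning the Scale on Which Causal Dose–Response Curves Are Parallel

Claude

*Autonomous unpublished manuscript*

## Abstract

Whether subgroups respond differently to a continuous treatment depends on the scale of the response: curves that diverge on one scale may be parallel on another. We ask how accurately data on $K$ subgroups can reveal the scale on which their dose–response curves are parallel, when one exists. We find the minimax rate for every $K$ and every configuration of subgroup levels, and attain it with a doubly robust estimator that does not know the levels. The rate is governed by how well the levels can be approximated by fractions with a common denominator. With two subgroups the scale is not identified. For functions with $\beta\ge2$ derivatives, the best possible rate is $n^{-\beta/(2\beta+2)}$ with three subgroups and $(\log n/n)^{\beta/(2\beta+1)}$ with four. With five or more, the ordinary rate $n^{-\beta/(2\beta+1)}$ holds for almost every configuration. That rate was previously known only for a continuum of levels.

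## 1. Introduction

Separating differences in baseline outcome from differences in susceptibility is a basic aim of subgroup analysis. For continuous treatments, Bargagli-Stoffi et al. (2026) grow a tree, estimate a dose–response curve in each leaf, and decompose the distance between two curves into a *level* and a *shape* component. Only the shape component reflects unequal effects of changing the dose.

This decomposition changes when mean responses are transformed. Interactions that disappear under a monotone transformation are called removable (Luce and Tukey, 1964; Loftus, 1978), and the choice of scale determines which effects carry over to new populations (Colnet et al., 2023). On a scale that makes all curves parallel, a subgroup's mean response at one dose determines its whole curve. It is therefore natural to estimate that scale from the data.

Estimation of an unknown link is well understood when the regressors are continuous (Horowitz, 2001). Horowitz and Mammen (2007) obtain the rate $n^{-\beta/(2\beta+1)}$ when at least two regressors with a joint density affect the outcome. A dose–response tree, however, supplies one continuous regressor and finitely many groups. In related problems with finitely many groups, identification is known to depend on irrational ratios (D'Haultfœuille and Février, 2015; see also Grossberg and Nayar, 2003). To our knowledge, no optimal rate of estimation is available.

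### 1.1. Contributions

First, we determine the minimax rate for the scale and for the common curve. The result holds for every configuration of levels, with no arithmetic assumption.

Second, we construct an estimator that attains this rate uniformly over the unknown levels, in observational data with estimated nuisance functions.

Third, we show that five subgroups are the fewest with which the ordinary nonparametric rate is possible.

| Subgroups | Best rate over all levels | Rate for almost all levels |
|---|---|---|
| $K=2$ | no consistent estimator | no consistent estimator |
| $K=3$ | $n^{-\beta/(2\beta+2)}$ | the same, up to logarithms |
| $K=4$ | $(\log n/n)^{\beta/(2\beta+1)}$ | the same, up to logarithms |
| $K\ge5$ | $n^{-\beta/(2\beta+1)}$ | the same |

Rational approximation also governs boxcar deconvolution (Johnstone and Raimondo, 2004), a linear problem with a known operator. Appendix B compares the two settings and credits the ideas we borrow.

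## 2. Motivation

### 2.1. Shape Depends on the Scale

Bargagli-Stoffi et al. (2026) study county mortality as PM$_{2.5}$ rises from 5 to 9 µg/m³. Estimated deaths per 100,000 person-years go from 4,506 to 4,984 in lower-education counties and from 4,229 to 4,632 in higher-education counties. The ratio of the two increases is 1.19. It is 1.11 on the scale $\log y$ and 0.97 on the scale $-y^{-2}$. Even the ordering of the groups by susceptibility thus depends on the scale.

### 2.2. Research Questions

- **(Q1)** When do subgroup curves determine a scale on which they are parallel?
- **(Q2)** How accurately can that scale be estimated?
- **(Q3)** How many subgroups make the scale as easy to estimate as a single curve?

## 3. Methods

### 3.1. Problem Formulation

We observe $n$ i.i.d. copies of $(\mathbf X,Z,Y)$, consisting of covariates, a dose and an outcome. The effect modifiers $\mathbf V$ are a subvector of $\mathbf X$. Fix disjoint subgroups $\mathcal L_1,\dots,\mathcal L_K$, such as the leaves of a tree grown on an independent sample. Write $\mu(z,\mathbf x)$ for the outcome regression and $\pi(z\mid\mathbf x)$ for the treatment density. Under consistency, unconfoundedness and overlap, the subgroup curves are

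$$\theta_k(z)=\mathbb E[Y(z)\mid \mathbf V\in\mathcal L_k]=\mathbb E[\mu(z,\mathbf X)\mid \mathbf V\in\mathcal L_k],\qquad z\in[0,1].$$

The curves are *parallel on the scale $g$* if $g$ is strictly increasing and

$$g\{\theta_k(z)\}=a_k+b(z),\qquad k=1,\dots,K. \tag{3.1}$$

Equivalently, every pair of transformed curves has zero shape component. We call $a=(a_1,\dots,a_K)$ the *levels* and $b$ the *common curve*. The lowest and highest curves are assumed distinct and are labeled $1$ and $K$. We fix the unit of $g$ by setting $a_1=0$ and $a_K=1$.

Throughout, $\|\cdot\|$ is the $L^2$ norm and $H^\beta$ is the $L^2$ Sobolev space. Fix an integer $\beta\ge2$, a constant $M>2$ and a compact interval $\mathcal Y$.

**Definition 1 (Model).** The class $\Theta(M)$ consists of triples $(g,b,a)$ with $0=a_1\le a_k\le a_K=1$ such that

1. $\|g\|_{H^\beta(\mathcal Y)}\le M$, $\|b\|_{H^\beta[0,1]}\le M$, and $g',b'\ge1/M$;
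2. $[b(0),b(1)+1]\subseteq g(\mathcal Y)$, so that the curves $\theta_k=g^{-1}(a_k+b)$ are defined;
3. $b(1)-b(0)\ge1+1/M$.

The third requirement says that the ranges of the curves overlap. Let $\mathcal Y_\theta=[\theta_1(0),\theta_K(1)]$ be the set of attained mean responses. Since a constant can be added to both $g$ and $b$, we use the losses

$$\ell(\hat g,g)=\inf_{c}\|\hat g-g-c\|_{L^2(\mathcal Y_\theta)},\qquad \ell(\hat b,b)=\inf_c\|\hat b-b-c\|_{L^2[0,1]}.$$

### 3.2. Identification of the Scale (Q1)

The following facts are classical in substance (Kuczma et al., 1990; D'Haultfœuille and Février, 2015).

**Proposition 1 (Existence and uniqueness).**

*(i) Any two continuous, strictly increasing curves with $\theta_1<\theta_2$ are parallel on some continuous scale.*

*(ii) Within $\bigcup_M\Theta(M)$, the curves determine $a$. They determine $g$ on $\mathcal Y_\theta$, up to a constant, if and only if some $a_k$ is irrational.*

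By part (i), a single split with increasing, non-crossing children never shows shape heterogeneity on every scale. Three curves can. Under (3.1), the maps $T_k=\theta_k\circ\theta_1^{-1}$ satisfy $g\circ T_k=g+a_k$ and hence commute. For the non-crossing curves $z$, $0.2+1.1z$ and $0.5+z$, we have $T_2T_3(0)=0.75$ and $T_3T_2(0)=0.7$, so no scale makes all three parallel.

To see what controls accuracy, replace $g$ by $g+v\circ g$, where $v$ has period one. The extreme curves remain parallel, while curve $k$ departs from parallelism by $v(b+a_k)-v(b)$. For a unit wave of frequency $j$, the largest departure has order

$$\delta_j(a)=\max_{k}\operatorname{dist}(ja_k,\mathbb Z).$$

**Definition 2 (Resolution).** With the convention $0^{-2}=\infty$, let

$$J_n(a)=\min\Big\{J\in\mathbb N:\ J^{2\beta}\sum_{j=1}^J\delta_j(a)^{-2}\ge n\Big\}. \tag{3.2}$$

### 3.3. Doubly Robust Scores

Let $\hat\mu$ and $\hat\pi$ be fitted on an independent sample and treated as fixed. For a test function $\phi$ on $[0,1]$, extended by zero, and a sample containing $n_k$ members of subgroup $k$, define

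$$\hat\nu_k(\phi)=\frac1{n_k}\sum_{i:\mathbf V_i\in\mathcal L_k}\Big[\frac{\phi(Z_i)}{\hat\pi(Z_i\mid \mathbf X_i)}\{Y_i-\hat\mu(Z_i,\mathbf X_i)\}+\int_0^1\phi(z)\hat\mu(z,\mathbf X_i)\,dz\Big]. \tag{3.3}$$

This is an integrated form of the subgroup pseudo-outcome of Bargagli-Stoffi et al. (2026); see also Kennedy et al. (2017) and Westling (2022). Its mean is $\int\phi\,(\theta_k+B_k)$, where

$$B_k(z)=\mathbb E\Big[\{\mu(z,\mathbf X)-\hat\mu(z,\mathbf X)\}\Big\{\frac{\pi(z\mid \mathbf X)}{\hat\pi(z\mid \mathbf X)}-1\Big\}\ \Big|\ \mathbf V\in\mathcal L_k\Big].$$

We regard $\hat\nu_k$ as a signed measure and identify a function $f$ with the measure $f(z)\,dz$. Distances between measures are computed in the norms

$$\|f\|_{(J)}=\sup\{f(\phi):\|\phi\|^2+J^{-2}\|\phi'\|^2\le1\},\qquad \|f\|_*=\sup_{J\ge1}J^{-1/2}\|f\|_{(J)}.$$

### 3.4. A Linear Equation for the Error of a Fitted Scale

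Let $(\bar g,\bar b,\bar a)\in\Theta(M)$ be a candidate fit with curves $\bar\theta_k$. Define its error in its own coordinate, and its residuals, by

$$U=(g-\bar g)\circ\bar g^{-1},\qquad R_k=g\circ\bar\theta_k-g\circ\theta_k.$$

Fix a smooth $\chi_0$ supported in $[0,1+1/M]$ whose integer translates sum to one. Put $e_j(x)=\exp(2\pi\mathrm ijx)$ and

$$\chi=\chi_0(\cdot-\bar b(0)),\qquad \rho_k(x)=\sum_{i\ge0}\{\chi(x-i)-\chi(x-i-\bar a_k)\}.$$

The *periodic part* of the error is $v=\sum_{i\in\mathbb Z}(\chi U)(\cdot+i)$. Its Fourier coefficients are $v_j=\int\chi Ue_{-j}$. For a vector $f=(f_1,\dots,f_K)$ of functions or measures, define

$$\Lambda_{kj}(f)=\int_0^1\big[\chi(\bar b)(f_k-f_1)-e_j(\bar a_k)\rho_k(\bar b)(f_K-f_1)\big]\,e_{-j}(\bar b)\,\bar b'\,dz.$$

These functionals depend only on the candidate fit.

**Proposition 2 (Exact inversion).** *For any $(g,b,a)$ and $(\bar g,\bar b,\bar a)$ in $\Theta(M)$,*

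$$\Lambda_{k0}(R)=\bar a_k-a_k,\qquad \Lambda_{kj}(R)=\{e_j(\bar a_k)-1\}\,v_j\quad(j\ne0). \tag{3.4}$$

### 3.5. Algorithm

The estimator first fits the model and then corrects the fit through (3.4).

**Algorithm 1 (Estimation of the scale).**

1. Split the sample into halves and form $\hat\nu_k^{(1)}$ and $\hat\nu_k^{(2)}$ by (3.3).
2. **Pilot phase.** Choose $(\bar g,\bar b,\bar a)\in\Theta(M)$ minimizing $\max_k\|\bar\theta_k-\hat\nu_k^{(1)}\|_*$ to within $n^{-1/2}$. Set $\bar J=J_n(\bar a)$.
3. **Correction phase.** Set $\hat R_k=(\bar g'\circ\bar\theta_k)(\bar\theta_k-\hat\nu_k^{(2)})$. Let $k(j)$ be the first index maximizing $\operatorname{dist}(j\bar a_k,\mathbb Z)$, and put
$$\hat v=\sum_{0<|j|<\bar J}\hat v_je_j,\qquad \hat v_j=\frac{\Lambda_{k(j)j}(\hat R)}{e_j(\bar a_{k(j)})-1}.$$
4. Return $\hat g=\bar g+\hat v\circ\bar g$ and $\hat b=\bar b+\hat v\circ\bar b$.

The denominators are nonzero by the definition of $\bar J$, and $\hat v$ is real.

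### 3.6. Theoretical Properties (Q2)

**Condition 1 (Sampling and nuisance estimation).** For a constant $M_0$, each subgroup has probability at least $1/M_0$, and

$$\mathbb E[Y^2\mid Z,\mathbf X]\le M_0,\quad \pi(z\mid\mathbf x)\le M_0,\quad \hat\pi(z\mid\mathbf x)\ge M_0^{-1},\quad |\hat\mu|\le M_0,\quad \max_k\|B_k\|\le M_0n^{-1/2}.$$

The last bound is a product-rate requirement on the two nuisance errors. It holds automatically when the treatment density is known. Let $\mathcal P_n$ be the set of laws that satisfy Condition 1 and whose curves are generated by a member of $\Theta(M)$.

**Theorem 1 (Upper bound).** *The output of Algorithm 1 satisfies*

$$\lim_{C\to\infty}\limsup_{n\to\infty}\ \sup_{P\in\mathcal P_n}P\big\{\ell(\hat g,g)+\ell(\hat b,b)>C\,J_n(a)^{-\beta}\big\}=0.$$

*Moreover, $\bar J/J_n(a)$ and its reciprocal are $O_p(1)$, uniformly over $\mathcal P_n$.*

For the converse, consider a randomized experiment in which the subgroup is uniform on $\{1,\dots,K\}$, the dose is independently uniform on $[0,1]$, and $Y=\theta_k(Z)+N(0,1)$ in subgroup $k$. For large $M_0$, it satisfies Condition 1 with $\hat\pi=1$ and $\hat\mu=0$.

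**Theorem 2 (Lower bound).** *There is $c>0$, depending only on $(\beta,M,K,\mathcal Y)$, such that for every $n$ and every $(g_0,b_0,a)\in\Theta(M/2)$, in the randomized experiment,*

$$\inf_{\hat g}\ \sup_{(g,b):\,(g,b,a)\in\Theta(M)}P\big\{\ell(\hat g,g)\ge c\,J_n(a)^{-\beta}\big\}\ge\tfrac17 .$$

*The same bound holds for $\ell(\hat b,b)$.*

The minimax rate is therefore $J_n(a)^{-\beta}$ for every $a$. The lower bound treats the levels as known, so not knowing them costs nothing in rate. The statistic $\bar J^{-\beta}$ reports the attainable order of accuracy.

## 4. Application: How Many Subgroups Are Needed (Q3)

Let $m=K-2\ge1$ be the number of free levels, and identify $a$ with a point of $[0,1]^m$. The levels are *badly approximable* if $\inf_{j\ge1}j^{1/m}\delta_j(a)>0$. Such levels exist for every $m$ (Schmidt, 1980). For $n\ge2$, put

$$r_{n,K}=\begin{cases}n^{-\beta/(2\beta+2)},&K=3,\\ (\log n/n)^{\beta/(2\beta+1)},&K=4,\\ n^{-\beta/(2\beta+1)},&K\ge5.\end{cases}$$

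**Theorem 3 (Transition at five subgroups).**

*(i) For every $a$, $J_n(a)^{-\beta}\ge c\,r_{n,K}$, where $c>0$ depends only on $(\beta,K)$.*

*(ii) For badly approximable $a$, $J_n(a)^{-\beta}\asymp r_{n,K}$.*

*(iii) For Lebesgue-almost every $a$, $J_n(a)^{-\beta}\asymp r_{n,K}$ if $K\ge5$. For $K=3,4$, the same holds up to a power of $\log n$.*

*(iv) For any sequence $\eta_n\to0$, there is a dense $G_\delta$ set of levels for which $J_n(a)^{-\beta}\ge\eta_n$ infinitely often.*

For $\beta=2$, the three rates are $n^{-1/3}$, $(\log n/n)^{2/5}$ and $n^{-2/5}$. The last is also the minimax rate for $b$ when $g$ is known. Hence an unknown scale always slows estimation with four or fewer subgroups, and almost never does with five or more. Part (iv) shows that identification alone guarantees no rate.

The location of the transition has a simple interpretation. The average of $\delta_j^{-2}$ samples the function $|x|^{-2}$ along an orbit in the $m$-dimensional torus. That function is integrable exactly when $m\ge3$, which is also the integral test for transience of a simple random walk on $\mathbb Z^m$.

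## 5. Discussion

A difference in shape between two increasing, non-crossing curves can always be attributed to the choice of scale. Three curves with overlapping ranges can contradict that explanation. When it is correct, three typically identify the scale, and five typically estimate it at the same rate as a continuum of subgroups. Comparing the leaves of a tree jointly thus provides information that no single split contains.

Our results assume that (3.1) holds and that $\beta$, $M$ and the two extreme subgroups are known. We have not tested (3.1) on the mortality data. The pilot requires a nonconvex minimization, for which we give no efficient algorithm. Adaptation to unknown smoothness and confidence bands for the scale remain open.

---

# Supplementary Materials

## A. Proofs

Unless stated otherwise, constants in $\lesssim$ depend only on $(\beta,M,M_0,K,\mathcal Y)$. In particular, they do not depend on $a$ or $n$.

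### A.1. Helper Results

We use two standard Sobolev facts on intervals whose lengths are bounded above and below. First, for integer $\beta\ge2$, an $H^\beta$ map with derivative bounded away from zero has an $H^\beta$ inverse, and composition with it is bounded on $H^\beta$. This follows from the chain rule, since derivatives of order below $\beta$ are bounded. Thus all curves generated by $\Theta(M)$ have bounded $H^\beta$ norm, and their derivatives are bounded above and away from zero.

Second, Sobolev embedding on cells of length about $1/J$ gives, for $J\ge1$,

$$J^{-1/2}\|f\|_\infty+J^{-1}\|f'\|+J^{-3/2}\|f'\|_\infty\lesssim\|f\|+J^{-\beta}\|f\|_{H^\beta}. \tag{A.1}$$

**Lemma 1 (Weak norms).** *For $J\ge1$:*

*(i) $\|f\|_{(J)}\le\|f\|\lesssim\|f\|_{(J)}+J^{-\beta}\|f\|_{H^\beta}$.*

*(ii) $\|qf\|_{(J)}\lesssim(\|q\|_\infty+J^{-1/2}\|q'\|)\,\|f\|_{(J)}$.*

*(iii) $\sum_k\sum_{|j|\le J}|\Lambda_{kj}(f)|^2\lesssim\max_k\|f_k\|_{(J)}^2$.*

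*Proof.* (i) The first inequality is Cauchy–Schwarz. Using $f$ as its own test function gives $\|f\|^2\le\|f\|_{(J)}(\|f\|+J^{-1}\|f'\|)$. Apply (A.1) to $\|f'\|$ and solve the resulting quadratic inequality.

(ii) An admissible test function has $\|\phi\|_\infty^2\le\|\phi\|^2+2\|\phi\|\|\phi'\|\le3J$. Hence $\|q\phi\|+J^{-1}\|(q\phi)'\|\lesssim\|q\|_\infty+J^{-1/2}\|q'\|$.

(iii) Each $\Lambda_{kj}(f)$ is a sum of four unimodular multiples of terms $(qf_l)(e_{-j}\circ\bar b)$, where $q$ is $\chi(\bar b)\bar b'$ or $\rho_k(\bar b)\bar b'$. In both cases $\|q\|_\infty+\|q'\|\lesssim1$. By duality, the $\ell^2$ norm of such terms over $|j|\le J$ equals $\sup_p|(qf_l)(p\circ\bar b)|$, taken over trigonometric polynomials of degree at most $J$ and unit norm. Since $\|p\circ\bar b\|\lesssim1$ and $\|(p\circ\bar b)'\|\lesssim J$, part (ii) gives the claim. ∎

**Lemma 2 (Score error).** *Uniformly under Condition 1, $\max_k\|\hat\nu_k^{(1)}-\theta_k\|_*=O_p(n^{-1/2})$.*

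*Proof.* Condition on subgroup memberships. With probability tending to one, $n_k\ge n/(4M_0)$ for every subgroup in both halves. Write $\hat\nu_k-\theta_k-B_k=n_k^{-1}\sum_i\zeta_i$, with i.i.d. centered measures $\zeta_i$. Condition 1 gives

$$\mathbb E|\zeta_i(\phi)|^2\lesssim\|\phi\|^2. \tag{A.2}$$

Let $\psi_0,\psi_1,\dots$ be the orthonormal cosine basis, which is also an orthogonal basis of $H^1[0,1]$. Then

$$\|f\|_{(J)}^2=\sum_{l\ge0}\lambda_lf(\psi_l)^2,\qquad \lambda_l=(1+\pi^2l^2/J^2)^{-1},\qquad \sum_l\lambda_l^2\le\sum_l\lambda_l\lesssim J.$$

Expand $\|n_k^{-1}\sum_i\zeta_i\|_{(J)}^2$ as a double sum over observations. Since $|\zeta_i(\psi_l)|\lesssim1+|Y_i|$, the diagonal part is at most $CJn_k^{-2}\sum_i(1+Y_i^2)$, simultaneously for all $J$.

The off-diagonal part $W_J$ is a degenerate U-statistic. Let $\Sigma$ be the covariance operator of $(\zeta_i(\psi_l))_l$, which is bounded by (A.2), and let $L=\operatorname{diag}(\lambda_l)$. Then

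$$\mathbb EW_J^2\le2n_k^{-2}\operatorname{tr}(L\Sigma L\Sigma)\lesssim n^{-2}\sum_l\lambda_l^2\lesssim J/n^2 .$$

Thus $\sum_J\mathbb E(nW_J/J)^2\lesssim1$, where the sum runs over dyadic $J$. As $\|f\|_{(J)}$ increases with $J$, dyadic values control $\|f\|_*$. Finally, $\|B_k\|_*\le\|B_k\|\le M_0n^{-1/2}$. ∎

**Lemma 3 (Resolution).** *Let $J=J_n(a)$, $\delta_j=\delta_j(a)$ and $\tau=J^\beta n^{-1/2}$.*

*(i) $\sum_{1\le j<J}\delta_j^{-2}\le4^\beta nJ^{-2\beta}$, and $J/n\lesssim J^{-2\beta}$.*

*(ii) $\sum_{j=1}^J(\delta_j\vee\tau)^{-2}\ge\tau^{-2}$.*

*(iii) If $\max_k|a'_k-a_k|\le\Gamma n^{-1/2}$, then $J_n(a')\le\lceil(1+\Gamma)J\rceil$.*

*Proof.* (i) Both claims are trivial if $J=1$. Otherwise the first follows from minimality and $J-1\ge J/2$. The second follows from the first because $\delta_j\le1/2$.

(ii) If some $\delta_j\le\tau$, that term suffices. Otherwise the claim is (3.2).

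(iii) For $j\le J$, we have $\delta_j(a')\le\delta_j+\Gamma Jn^{-1/2}\le(1+\Gamma)(\delta_j\vee\tau)$. By (ii), $\sum_{j\le J}\delta_j(a')^{-2}\ge n(1+\Gamma)^{-2}J^{-2\beta}$. Hence $\lceil(1+\Gamma)J\rceil$ satisfies the inequality in (3.2) for $a'$. ∎

### A.2. Proof of Proposition 2

Put $I_0=[\bar b(0),\bar b(1)]$ and $I=[\bar b(0),\bar b(1)+1]$. For $x\in I_0$, let $D_k(x)=U(x+\bar a_k)-U(x)$. Since $g(\bar\theta_k)=\bar a_k+\bar b+U(\bar b+\bar a_k)$ and $g(\theta_k)=a_k+b$,

$$R_k-R_1=\bar a_k-a_k+D_k\circ\bar b,\qquad R_K-R_1=D_K\circ\bar b. \tag{A.3}$$

The function $\rho_k$ vanishes outside $I_0$. Indeed, both of its defining sums are zero to the left of $I_0$, and both equal one to the right because $\bar a_k\le1$. Also $\chi(\cdot-\bar a_k)-\chi=\rho_k(\cdot-1)-\rho_k$. Changing variables and using the periodicity of $e_{-j}$,

$$\int\chi(x)U(x+\bar a_k)e_{-j}(x)\,dx=e_j(\bar a_k)\int\chi(\cdot-\bar a_k)\,Ue_{-j}=e_j(\bar a_k)\Big\{v_j+\int\rho_kD_Ke_{-j}\Big\}.$$

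Subtracting $v_j$ gives

$$\int\{\chi D_k-e_j(\bar a_k)\rho_kD_K\}\,e_{-j}=\{e_j(\bar a_k)-1\}v_j.$$

Now substitute $x=\bar b(z)$, and use (A.3) together with $\int\chi e_{-j}=\mathbf 1\{j=0\}$. ∎

### A.3. Proof of Proposition 1

(i) Extend $T=\theta_2\circ\theta_1^{-1}$ with slope one to an increasing homeomorphism of $\mathbb R$. Then $\inf_y\{T(y)-y\}>0$. Map $[0,T(0)]$ linearly onto $[0,1]$, and extend this map by $g\circ T=g+1$.

(ii) If two triples generate the same curves, then $R=0$, and (3.4) gives $\bar a=a$. By (A.3), $D_K=0$, so $U=v$ on $I$. If some $a_k$ is irrational, (3.4) also gives $v_j=0$ for all $j\neq0$, so $U$ is constant on $I$. If instead every $a_k$ is a multiple of $1/q$, then $g+\epsilon\sin(2\pi qg)$ and $b+\epsilon\sin(2\pi qb)$ generate the same curves for small $\epsilon$. ∎

### A.4. Proof of Theorem 1

Fix $\Gamma\ge1$. Condition on the first half and on the subgroup memberships in the second. Work on the event where all subgroup counts are at least $n/(4M_0)$ and $\max_k\|\hat\nu_k^{(1)}-\theta_k\|_*\le\Gamma n^{-1/2}$. Constants may now depend on $\Gamma$. Write $J=\bar J$, $\bar\delta_j=\delta_j(\bar a)$ and $h_k=\bar\theta_k-\theta_k$, and keep the notation of Section A.2.

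**Step 1: The pilot curves.** The true triple is a candidate in the pilot phase, so $\|h_k\|_*\le(2\Gamma+1)n^{-1/2}$. Lemma 1(i), Lemma 3(i) and (A.1) give

$$\|h_k\|_{(J')}\lesssim\sqrt{J'/n}\ \ \text{for all }J'\ge1,\qquad \|h_k\|\lesssim J^{-\beta},\qquad\|h_k\|_\infty\lesssim J^{1/2-\beta}. \tag{A.4}$$

We have $R_k=p_kh_k$, where $p_k=\int_0^1g'(\theta_k+th_k)\,dt$. Each map $\theta_k+th_k$ has derivative bounded above and away from zero. A change of variables therefore gives $\|p_k\|_\infty+\|p_k'\|\lesssim1$. By Lemma 1(ii),

$$\|R_k\|_{(J')}\lesssim\sqrt{J'/n},\qquad\|R_k\|\lesssim J^{-\beta}. \tag{A.5}$$

**Step 2: The pilot levels.** Equation (3.4), Lemma 1(iii) and (A.5) at $J'=1$ give $\max_k|\bar a_k-a_k|\lesssim n^{-1/2}$. Applying Lemma 3(iii) in both directions yields $J\asymp J_n(a)$.

**Step 3: The slope of the pilot scale.** The functions $U$, $v$ and $w=U-v$ have bounded $H^\beta$ norms on $\bar g(\mathcal Y)$. For $x\in I$,

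$$w(x)=\sum_i\chi(x+i)\{U(x)-U(x+i)\}.$$

Each nonzero term telescopes into a bounded number of values $\pm D_K(x+i')$, with $i'$ an integer and $x+i'\in I_0$. Hence (A.3), (A.5) and (A.1) give

$$\|w\|_{L^2(I)}\lesssim J^{-\beta},\qquad \sup_I|w|\lesssim J^{1/2-\beta},\qquad\sup_I|w'|\lesssim J^{3/2-\beta}. \tag{A.6}$$

Next, $|e_j(\bar a_{k(j)})-1|\ge4\bar\delta_j$. By (3.4), Lemma 1(iii) and (A.5), it follows that $\sum_{0<|j|<J}\bar\delta_j^2|v_j|^2\lesssim J/n$. Cauchy–Schwarz and Lemma 3(i) now give

$$\|v'\|_\infty\lesssim\sum_j|j||v_j|\lesssim J\Big(\sum_{1\le j<J}\bar\delta_j^{-2}\Big)^{1/2}\sqrt{\frac Jn}+\Big(\sum_{j\ge J}j^{2-2\beta}\Big)^{1/2}\|v\|_{H^\beta}\lesssim J^{3/2-\beta}.$$

Since $\beta\ge2$, we conclude that

$$\sup_I|U'|\lesssim J^{-1/2}. \tag{A.7}$$

**Step 4: The linearization error.** Let $q_k=p_k-\bar g'\circ\bar\theta_k$. The function $g'$ is Hölder continuous of order $1/2$, and $g'-\bar g'=(U'\circ\bar g)\,\bar g'$. Since $\bar g\circ\bar\theta_k$ takes values in $I$, (A.4) and (A.7) give

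$$\|q_k\|_\infty\lesssim\|h_k\|_\infty^{1/2}+\sup_I|U'|\lesssim J^{-1/2}.$$

Also $\|q_k'\|\lesssim1$. By Lemma 1(ii) and (A.4),

$$\|q_kh_k\|_{(J)}\lesssim J^{-1/2}\sqrt{J/n}=n^{-1/2}. \tag{A.8}$$

**Step 5: The correction.** Let $\xi_k=\hat\nu_k^{(2)}-\theta_k-B_k$. Then

$$R_k-\hat R_k=\{q_kh_k+(\bar g'\circ\bar\theta_k)B_k\}+(\bar g'\circ\bar\theta_k)\,\xi_k .$$

The term in braces has $\|\cdot\|_{(J)}$ norm $\lesssim n^{-1/2}$, by (A.8) and Condition 1. By Lemma 1(iii), it contributes at most $Cn^{-1/2}$ to each $|\Lambda_{kj}|$ with $|j|<J$. The contribution of the last term has conditional second moment $\lesssim1/n$, by (A.2). Thus (3.4) and Lemma 3(i) give

$$\mathbb E\sum_{0<|j|<J}|\hat v_j-v_j|^2\lesssim\frac1n\sum_{1\le j<J}\bar\delta_j^{-2}\lesssim J^{-2\beta}.$$

The omitted frequencies satisfy $\sum_{|j|\ge J}|v_j|^2\lesssim J^{-2\beta}$. Therefore, over one period,

$$\mathbb E\|v-v_0-\hat v\|^2\lesssim J^{-2\beta}. \tag{A.9}$$

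**Step 6: Conclusion.** We have

$$g-\hat g-v_0=(w+v-v_0-\hat v)\circ\bar g,\qquad b-\hat b-v_0=(w+v-v_0-\hat v)\circ\bar b-R_1 .$$

The interval $\bar g(\mathcal Y)$ covers a bounded number of periods, so (A.9) controls the periodic term. Bound (A.5) controls $R_1$, and (A.6) controls $w$ on $I$.

It remains to bound $w$ on $\bar g(\mathcal Y_\theta)\setminus I$. By (A.4), this set lies within $CJ^{1/2-\beta}$ of $I$. Since $w$ has a bounded Lipschitz constant, (A.6) gives $|w|\lesssim J^{1/2-\beta}$ there. The squared contribution is therefore $\lesssim J^{3/2-3\beta}\le J^{-2\beta}$.

Hence the conditional expectation of $\ell(\hat g,g)^2+\ell(\hat b,b)^2$ is $\lesssim J^{-2\beta}\asymp J_n(a)^{-2\beta}$. Apply Markov's inequality, and then let $\Gamma\to\infty$ using Lemma 2. Step 2 gives the claim about $\bar J$. ∎

### A.5. Proof of Theorem 2

**Step 1: A cube of scales.** Let $J=J_n(a)$. By Lemma 3(ii), there are $t_1,\dots,t_J\ge0$ such that

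$$t_j\delta_j\le n^{-1/2},\qquad\sum_{j=1}^Jt_j^2=J^{-2\beta}.$$

For $\omega\in\{0,1\}^J$ and a small constant $\epsilon\in(0,1)$, put

$$v_\omega(x)=\epsilon\sum_{j=1}^J\omega_jt_j\cos(2\pi jx),\qquad\Phi_\omega=\mathrm{id}+v_\omega,\qquad g_\omega=\Phi_\omega\circ g_0,\qquad b_\omega=\Phi_\omega\circ b_0 .$$

We have $\|v_\omega\|_{H^\beta}\lesssim\epsilon$ and $\Phi_\omega(x+1)=\Phi_\omega(x)+1$. For small $\epsilon$, it follows that $\Phi_\omega'\ge1/2$ and $(g_\omega,b_\omega,a)\in\Theta(M)$. The corresponding curves are

$$\theta_{k,\omega}=g_0^{-1}\circ T_{k,\omega}\circ b_0,\qquad T_{k,\omega}(x)=\Phi_\omega^{-1}\{\Phi_\omega(x)+a_k\}.$$

The extreme curves, and hence $\mathcal Y_\theta$, do not depend on $\omega$.

**Step 2: Neighboring laws are close.** For any $\omega,\omega'$, let $u=v_{\omega'}-v_\omega$. Direct substitution gives

$$\Phi_{\omega'}(T_{k,\omega}x)-\Phi_{\omega'}(T_{k,\omega'}x)=u(T_{k,\omega}x)-u(x),$$

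and therefore

$$|T_{k,\omega}x-T_{k,\omega'}x|\le2\,|u(T_{k,\omega}x)-u(x)|. \tag{A.10}$$

Norms in this step are taken over $[b_0(0),b_0(1)]$. Applying (A.10) to the pair $(0,\omega)$ gives

$$\|T_{k,\omega}-\mathrm{id}-a_k\|^2\lesssim\|v_\omega(\cdot+a_k)-v_\omega\|^2\lesssim\sum_jt_j^2\delta_j^2\le J/n .$$

Now let $\omega$ and $\omega'$ differ only in coordinate $j$. By (A.10),

$$\|T_{k,\omega}-T_{k,\omega'}\|\lesssim\|u(\cdot+a_k)-u\|+\|u'\|_\infty\sqrt{J/n}\lesssim\epsilon t_j\delta_j+\epsilon t_jJ^{3/2}n^{-1/2}\lesssim\epsilon n^{-1/2},$$

where we used $t_j\le J^{-\beta}$. The Kullback–Leibler divergence between the two sample laws is

$$\frac n{2K}\sum_k\|\theta_{k,\omega}-\theta_{k,\omega'}\|^2\lesssim\epsilon^2.$$

Fix $\epsilon$ small enough that, by Pinsker's inequality, their total variation distance is at most $1/2$.

**Step 3: Assouad's argument.** The interval $[b_0(0),b_0(1)]$ contains a full period. A change of variables and Parseval's identity give

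$$\ell(g_{\omega'},g_\omega)^2\gtrsim H(\omega',\omega):=\sum_jt_j^2|\omega_j'-\omega_j|.$$

Given an estimator $\hat g$, let $g_{\hat\omega}$ be a nearest member of the cube. Then $\ell(\hat g,g_\omega)\ge\ell(g_{\hat\omega},g_\omega)/2$.

Under the uniform prior on $\omega$, Step 2 shows that each coordinate of $\hat\omega$ is wrong with probability at least $1/4$. Hence $\mathbb EH(\hat\omega,\omega)\ge J^{-2\beta}/4$. Since $H\le J^{-2\beta}$, the event $H\ge J^{-2\beta}/8$ has probability at least $1/7$. The same argument applies to $b_\omega$. ∎

### A.6. Proof of Theorem 3

Let $S(J)=\sum_{j=1}^J\delta_j^{-2}$. Let $s_m(J)$ equal $J^2$, $J\log(2J)$ or $J$ according as $m=1$, $m=2$ or $m\ge3$. The solution of $J^{2\beta}s_m(J)=n$ satisfies $J^{-\beta}\asymp r_{n,K}$. For parts (i)–(iii), it therefore suffices to compare $S$ with $s_m$.

**Step 1: All levels.** Fix $1\le i\le J$ and let $Q=\lfloor\{(J+1)/(i+1)\}^{1/m}\rfloor$. Partition the $m$-dimensional torus into $Q^m$ equal cubes. One cube contains at least $i+1$ of the points $0,a,\dots,Ja$. Subtracting the smallest of their indices gives $i$ indices in $\{1,\dots,J\}$ with $\delta_j\le1/Q$.

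The $i$th smallest $\delta_j$ is thus $\lesssim(i/J)^{1/m}$, and

$$S(J)\gtrsim\sum_{i=1}^J(J/i)^{2/m}\gtrsim s_m(J).$$

This proves (i).

**Step 2: A counting bound.** Let $N_l=\#\{0\le j<2^{lm}:\delta_j\le2^{1-l}\}$. Any block of $2^{lm}$ consecutive integers contains at most $N_l$ indices with $\delta_j\le2^{-l}$. To see this, subtract the first such index and use $\delta_{j-j'}\le\delta_j+\delta_{j'}$. Grouping indices by $2^{-l-1}<\delta_j\le2^{-l}$ gives

$$S(J)\lesssim\sum_{l\ge1:\ 2^{-l}\ge\min_{1\le j\le J}\delta_j}4^l\,(J2^{-lm}+1)\,N_l . \tag{A.11}$$

Constants in the next two steps may depend on $a$.

**Step 3: Badly approximable levels.** The points $ja$ with $0\le j<2^{lm}$ are $c2^{-l}$-separated, so $N_l\lesssim1$ by a volume comparison. The sum in (A.11) stops at $2^l\lesssim J^{1/m}$. Summing gives $S(J)\lesssim s_m(J)$, which proves (ii).

**Step 4: Almost all levels.** If $a$ is uniform on the torus, so is $ja$ for each $j\ge1$. Hence $\mathbb P(\delta_j\le r)\le(2r)^m$ and $\mathbb EN_l\le1+4^m$. By Markov's inequality and the Borel–Cantelli lemma, almost surely

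$$N_l\lesssim l^2,\qquad\delta_j\gtrsim\{j\log^2(2j)\}^{-1/m}.$$

For $m\ge3$, (A.11) gives

$$S(J)\lesssim J\sum_{l\ge1}l^22^{-l(m-2)}+J^{2/m}\log^6(2J)\lesssim J.$$

For $m=1,2$, it gives $S(J)\lesssim s_m(J)\log^6(2J)$. This proves (iii).

**Step 5: Slow levels.** Let $a^0$ be rational with common denominator $q$. Given $N$, choose $n\ge N$ with $\eta_n\le q^{-\beta}$. On a neighborhood of $a^0$ we have $\delta_q(a)\le n^{-1/2}$, and hence $J_n(a)\le q$. Thus the set $\{a:J_n(a)^{-\beta}\ge\eta_n\text{ for some }n\ge N\}$ contains a dense open set. Intersecting over $N$ proves (iv). ∎

## B. Further Comparison with Existing Approaches

*Unknown links.* Theorem 3.2 of Horowitz and Mammen (2007) uses the same Sobolev smoothness as we do. It assumes a joint covariate density bounded away from zero, which excludes a subgroup indicator. Theorems 1–3 show that five generic levels can replace their second continuous regressor and that four never can.

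*Finitely many groups.* The periodic ambiguity with two curves is a standard feature of Abel's functional equation (Kuczma et al., 1990), and it appears in camera calibration (Grossberg and Nayar, 2003). The commutation restriction is a cancellation condition of the kind used in conjoint measurement (Luce and Tukey, 1964). D'Haultfœuille and Février (2015) use dense orbits to obtain identification with discrete instruments. These works address existence or uniqueness and do not give rates.

*Boxcar deconvolution.* Johnstone and Raimondo (2004) show that one badly approximable width adds one half to the degree of ill-posedness. Our three-subgroup rate is a nonlinear counterpart of their result. For $m$ channels, De Canditiis and Pensky (2006) and Pensky and Sapatinas (2011, Lemma 4) bound the analogue of $S(J)$ by $J^{1+1/m}\log J$, which does not reveal the transition. In that literature the signal is periodic and the operator is known. Here the shifts are unknown, and the coordinate in which the error is periodic is itself the estimand.

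*Small divisors.* The correction phase is modeled on one Newton step for linearizing circle maps (Arnold, 1961), and $\delta_j$ is the simultaneous divisor of Moser (1990). Summing divisors through their spacing follows an idea of Rüssmann (1975). Fitting in a multiscale norm follows Nemirovski (2000). The additional ingredient here is (A.8). At the resolution $\bar J$, the linearization error is no larger than the noise in one Fourier coefficient, whatever the levels. This is why Theorem 1 needs no Diophantine condition.
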